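\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\def\sT{{\sf T}}
\def\normal{{\sf N}}
\def\VAR{{\sf VAR}}
\def\fF{{\mathfrak F}}
\def\cX{{\mathcal X}}
\def\cV{{\mathcal V}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cA{{\mathcal A}}
\def\cP{{\mathcal P}}
\def\tA{\widetilde A}
\def\hth{\widehat\theta}
\def\onth{\widehat\theta^{\sf on}}
\def\ii{{\mathrm i}}

\title{Online Debiasing without Stationarity:\\ The Sharp Threshold for Inference in High-dimensional Time Series}
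\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on one coefficient of a Gaussian vector autoregression of order $d$ and dimension $p$, observed for $n$ steps. Only the equation containing that coefficient is assumed to be $s_0$-sparse. The other equations, the roots, the initial condition and the condition number of the noise are unrestricted, subject to a bound $B$ on magnitudes that enters through $\log B$.

For every horizon $m$ we construct an online debiased estimator that is asymptotically normal whenever $\sqrt m\,s_0\log(ndpB)=o(\sqrt n)$. Its variance is at most $(1+o(1))\sigma^2(\Gamma_m^{-1})_{aa}/n$, where $\Gamma_m$ is the covariance of the $m$-step forecast error. This removes the stationarity and precision matrix assumptions from the time series theorem of Deshpande, Javanmard and Mehrabi, with no loss in variance. It covers unit and mildly explosive roots, and it gives rates faster than $n^{-1/2}$ for persistent series. We prove that the condition is necessary, including its dependence on $m$ and $\log B$. For $m=1$ the minimax rate is $n^{-1/2}+s_0\log(npB)/n$, up to constants. The estimator uses exhaustive search in general, and has a polynomial-time version for stable series.
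\end{abstract}

\section{Introduction}\label{sec:intro}

Large panels of economic, biological and engineering measurements are routinely modelled by vector autoregressions. Often the question of interest concerns a single coefficient: does this series help to predict that one, given all the others? The analyst may believe that the relevant equation has few active terms. She has much less reason to trust assumptions about the rest of the system, which may contain trends, seasonal cycles, nearly collinear series and episodes of explosive growth. This leads to the question studied here:
\begin{center}
\emph{How little must be assumed about a time series to do inference on one sparse equation?}
\end{center}
Each equation of an autoregression is a linear model
\begin{align}\label{eq:model}
y_t=\<x_t,\theta_0\>+\eps_t,\qquad \eps_t\sim\normal(0,\sigma^2),\qquad t=1,\dots,n,
\end{align}
in which $x_t\in\reals^{p_0}$ depends on the earlier noise. Let $X$ be the matrix with rows $x_t^\sT$. We suppose that $\theta_0$ has at most $s_0$ nonzero entries, and the target is the coordinate $\theta_{0,a}$.

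For independent samples, the debiased LASSO \cite{ZZ,vdG,JM} gives confidence intervals of length $O(n^{-1/2})$ when $s_0\log p_0=o(\sqrt n)$. This order of sparsity cannot in general be improved \cite{CG}. Debiased estimators correct a pilot $\hth$ by a weighted sum of its residuals,
\begin{align}\label{eq:est}
\onth_a=\hth_a+\frac1D\sum_{t=1}^n w_t\big(y_t-\<x_t,\hth\>\big),
\end{align}
and their error splits as
\begin{align}\label{eq:decomp}
D\,(\onth_a-\theta_{0,a})=\sum_{t=1}^n w_t\eps_t-\cB(\hth-\theta_0),\qquad
\cB(v)\equiv\sum_{t=1}^n w_t\<x_t,v\>-Dv_a .
\end{align}
In a time series, weights computed from the whole of $X$ are correlated with the noise. \emph{Online debiasing} lets $w_t$ depend on $x_1,\dots,x_t$ only, so that the first sum is a martingale. It was introduced in low dimension in \cite{DMST} and developed further in \cite{KDLMW}; see \cite{LYGKZ} for the limits imposed by adaptivity.

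Deshpande, Javanmard and Mehrabi \cite{DJM} brought the method to high dimension. Their main result on time series \cite[Theorem 3.8]{DJM} concerns a stationary Gaussian $\VAR(d)$ process whose spectral parameters are bounded away from zero and infinity. With $\Omega=(\E\, x_tx_t^\sT)^{-1}$, it gives asymptotic normality with variance $\sigma^2\Omega_{aa}/n$, provided that
\begin{align}\label{eq:DJM}
\|\Omega\|_1\,s_0\log(dp)=o(\sqrt n).
\end{align}

We prove asymptotic normality with no stationarity and no restriction on $\Omega$, under the condition
\begin{align}\label{eq:threshold}
\sqrt m\,s_0\log(ndpB)=o(\sqrt n).
\end{align}
Here $B$ bounds the size of the series. The horizon $m$ is chosen by the statistician, and a longer horizon gives a smaller variance bound. We also prove that no method can weaken \eqref{eq:threshold}.

\subsection{Why does stationarity matter?}

The weights of \cite{DJM} are $w_t=\<u,x_t\>$, where $u$ approximately inverts the sample covariance of earlier episodes. The bias is then bounded by $\max_k|\cB(e_k)|\cdot\|\hth-\theta_0\|_1$. Both steps restrict the process.

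First, $u$ must remain an approximate inverse on new data. This requires the covariances of different episodes to agree, and their discrepancy is multiplied by $\|u\|_1$, which explains the factor $\|\Omega\|_1$. Even white noise can violate \eqref{eq:DJM}. If $\Omega=I+vv^\sT$ with $v=e_1+p^{-1/2}{\bf 1}$, the eigenvalues of $\Omega$ lie in $[1,5]$ but $\|\Omega\|_1\ge\sqrt p$. With a unit root there is no stationary covariance at all.

Second, the bound treats the coordinates separately. In a nonstationary system the pilot may confuse two very large and nearly equal regressors. The two errors then cancel in $X(\hth-\theta_0)$, and a coordinatewise bound loses this cancellation. We will instead bound $\cB(v)$ in terms of $\|Xv\|$, for all sparse $v$ at once.

\section{Online debiasing}\label{sec:online}

We keep the predictability requirement of \cite{DJM}. There is a filtration $(\fF_t)$ such that $x_t$ is $\fF_{t-1}$-measurable, while $\eps_t$ is $\fF_t$-measurable and independent of $\fF_{t-1}$. The weight $w_t$ will be measurable with respect to $\cX_t\equiv\sigma(x_1,\dots,x_t)\subseteq\fF_{t-1}$. Our structural condition on the design is that coordinate $a$ carries some recent randomness of its own.

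\begin{definition}[Excitation]\label{def:exc}
The design is \emph{$(m,\tau)$-excited} if for each $t>m$ one can write, on an extension of the probability space,
\[
x_t=\bar x_t+\tau\xi_te_a,
\]
where $\xi_t\sim\normal(0,1)$ is independent of $(\bar x_t,\cX_{t-m})$.
\end{definition}

Nothing is assumed about $\bar x_t$. The variables $\xi_t$ would be good weights, but they are unobserved, and we have no structure with which to estimate them. We use only the following inequalities.

\begin{lemma}\label{lem:tests}
Let the design be $(m,\tau)$-excited with $\tau>0$, let $t>m$, and let $\kappa\in[0,\tau]$ be $\cX_{t-m}$-measurable. There is a variable $\xi$, standard normal given $\cX_{t-m}$, such that for every $v\in\reals^{p_0}$,
\begin{align}
\E\Big\{|1-\kappa v_a|\,e^{\xi\<x_t,v\>-\<x_t,v\>^2/2}\,\Big|\,\cX_{t-m}\Big\}&\le1,\label{eq:test1}\\
\E\Big\{(1+\kappa^2v_a^2)^{1/2}\,e^{-\<x_t,v\>^2/2}\,\Big|\,\cX_{t-m}\Big\}&\le1.\label{eq:test2}
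\end{align}
\end{lemma}

These hold however large $x_t$ is. We multiply the factors in \eqref{eq:test1} over time, with $w_t$ in place of $\xi$, and average over sparse $v$. This defines an observable potential, and we choose $w_t$ to minimize it. The minimizer does at least as well as $\xi$, so the potential stays small although $\xi$ is never recovered. Greedy control of an exponential potential goes back to Spencer's balancing games \cite{Spencer}. Choosing an action so that a test supermartingale stays small is the principle of defensive forecasting \cite{VTS}.

The rest of the paper proceeds as follows.
\begin{enumerate}
\item We bound the prediction error of a pilot estimator without any eigenvalue condition (Theorem \ref{thm:pilot}).
\item We construct weights that control the bias in prediction norm, stabilize the martingale, and adapt to the unknown $\tau$ (Proposition \ref{pro:bias} and Lemma \ref{lem:stab}).
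\item We derive the distribution of the estimator (Theorem \ref{thm:main}) and prove a matching lower bound (Theorem \ref{thm:lower}).
\end{enumerate}
Section \ref{sec:inference} gives confidence intervals and Section \ref{sec:impl} discusses computation. The proofs are in the appendices.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_0$ for the number of nonzero entries of $v$, and $e_k$ for the standard basis vectors. For a matrix, $\|\Omega\|_1$ is the largest $\ell_1$ norm of a column. The standard normal density and distribution function are $\phi$ and $\Phi$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. All other quantities may depend on $n$. An event holds \emph{with high probability} if its probability tends to one.

\section{Online debiasing for nonstationary time series}\label{sec:ts}

We observe $z_{1-d},\dots,z_n\in\reals^p$, where
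\begin{align}\label{eq:var}
z_t=\sum_{\ell=1}^dA^{(\ell)}z_{t-\ell}+\zeta_t,\qquad \zeta_t\stackrel{\rm iid}{\sim}\normal(0,\Sigma_\zeta),\qquad t\ge1.
\end{align}
The initial values have any law independent of the innovations, and $\Sigma_\zeta$ may be singular. Equation $i$ has the form \eqref{eq:model} with $p_0=dp$, $y_t=z_{t,i}$, $x_t=(z_{t-1}^\sT,\dots,z_{t-d}^\sT)^\sT$ and $\sigma^2=(\Sigma_\zeta)_{ii}$. The index $a$ corresponds to an entry $A^{(\ell)}_{ij}$.

Let $\tA$ be the companion matrix, so that $x_{t+1}=\tA x_t+(\zeta_t^\sT,0)^\sT$. Define
\begin{align}\label{eq:gram}
\Gamma_m=\sum_{k=0}^{m-1}\tA^k\begin{pmatrix}\Sigma_\zeta&0\\0&0\end{pmatrix}(\tA^k)^\sT,
\qquad \tau_m^2=\min_{v:\,v_a=1}v^\sT\Gamma_mv .
\end{align}
Thus $\tau_m^2$ is the variance of $x_{t,a}$ given the other coordinates of $x_t$ and the history $m$ steps earlier. It is nondecreasing in $m$, and $\tau_m^{-2}=(\Gamma_m^{-1})_{aa}$ when $\Gamma_m$ is invertible. Following \cite{BM,DJM}, put $\cA(\gamma)=I-\sum_\ell A^{(\ell)}\gamma^\ell$, and let $\mu_{\min},\mu_{\max}$ be the extreme eigenvalues of $\cA(\gamma)^*\cA(\gamma)$ over $|\gamma|=1$.

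\begin{lemma}\label{lem:var}
Every process \eqref{eq:var} is $(m,\tau)$-excited for all $\tau\le\tau_m$. Suppose moreover that $\Sigma_\zeta$ is invertible.
\begin{enumerate}
\item[(a)] For the target $A^{(\ell)}_{ij}$,
\begin{align}\label{eq:tauell}
\tau_\ell^{-2}=(\Sigma_\zeta^{-1})_{jj}+\sum_{k=1}^{\ell-1}\big(A^{(k)\sT}\Sigma_\zeta^{-1}A^{(k)}\big)_{jj}.
\end{align}
\item[(b)] If the process is stationary and $\mu_{\min}>0$, then for all $k\ge1$,
\[
\tau_{kd}^{-2}\le\frac{\Omega_{aa}}{1-(1-\chi)^k},\qquad
\chi\equiv\frac{\lambda_{\min}(\Sigma_\zeta)\,\mu_{\min}}{\lambda_{\max}(\Sigma_\zeta)\,\mu_{\max}} .
\]
\end{enumerate}
\end{lemma}

We state our assumptions for the general model \eqref{eq:model}, so that they also apply to other adaptively collected data.

\begin{assumption}\label{ass}
For numbers $s_0\ge1$, $B\ge2$ and an integer $m\ge1$:
\begin{enumerate}
\item $\|\theta_0\|_0\le s_0$ and $c\le\sigma\le1$.
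\item $\|\theta_0\|_\infty\le B$, and $\max_{t\le n}\|x_t\|_\infty\le B$ with high probability.
\item The design is $(m,\tau)$-excited for some unknown $\tau\in[1/B,B]$.
\end{enumerate}
\end{assumption}

The bound $\sigma\le1$ is a normalization, obtained by dividing the data by a known upper bound on $\sigma$. For an autoregression with $m<n$ we may take $\tau=\tau_m$ as soon as $\tau_m\ge1/B$. Indeed, $\tau_m>B$ would give $\P(|x_{n,a}|>B)\ge2\Phi(-1)$, which part 2 excludes for large $n$. Throughout,
\[
\Lambda\equiv\log(4n^3B^2p_0).
\]

The pilot is penalized least squares over a grid, in the manner of \cite{BC}. Let $\cV$ be the set of vectors in $[-2nB,2nB]^{p_0}$ whose entries are integer multiples of $1/(n^2B)$, and put
\begin{align}\label{eq:prior}
\pi(v)=e^{-1-\Lambda\|v\|_0},\qquad v\in\cV .
\end{align}
Each coordinate has at most $4n^3B^2$ nonzero values, so $\sum_v\pi(v)\le e^{-1}(1+1/p_0)^{p_0}\le1$. Define
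\begin{align}\label{eq:pilot}
\hth\in\arg\min\Big\{\|y-X\theta\|^2+5\Lambda\|\theta\|_0:\ \theta\in\cV,\ \|\theta\|_\infty\le B\Big\},
\qquad \widehat\sigma^2=\frac1n\|y-X\hth\|^2 .
\end{align}

\begin{theorem}[Estimation bound]\label{thm:pilot}
Under parts 1 and 2 of Assumption \ref{ass}, with $s_0\le n$, we have with high probability
\[
\tfrac12\|X(\hth-\theta_0)\|^2+\Lambda\|\hth\|_0\le19\,s_0\Lambda .
\]
\end{theorem}

\subsection{Constructing the weights}\label{sec:construct}

The construction takes as input $m$, $B$ and a tolerance $\eta\in(0,1/8]$. It produces weights $w_t$ and \emph{gains} $\kappa_t\ge0$, which are working values for $\tau$. Set
\[
n_0=\lceil\eta n\rceil,\qquad n_*=n-3n_0,\qquad \nu=\sqrt{m\Lambda/n}.
\]
We will always have $m\Lambda=o(\eta^2n)$, so $m\le n_0$, $n_*\ge n/2$ and $\nu\le1/2$ for large $n$.

\medskip\noindent{\bf Step 1: the initial gain.} Put $w_t=\kappa_t=0$ for $t\le3n_0$. Let $\kappa_*$ be the largest $\kappa\in[0,B]$ such that
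\begin{align}\label{eq:init}
n_0\log(1+\kappa^2v_a^2)\le\sum_{n_0<t\le2n_0}\<x_t,v\>^2+2m\log\frac n{\pi(v)}\qquad\text{for all }v\in\cV .
\end{align}

\noindent{\bf Step 2: the greedy weights.} Split $\{3n_0+1,\dots,n\}$ into its residue classes $I_1,\dots,I_m$ modulo $m$, and treat each class separately. A class keeps a set $S$ of accepted times, initially empty, and a counter $J$, initially zero. Its potential is
\begin{align}\label{eq:potential}
\Psi(S)=\frac13\bigg[&\sum_{v\in\cV}\pi(v)\prod_{t\in S}|1-\kappa_tv_a|\,e^{w_t\<x_t,v\>-\<x_t,v\>^2/2}\nonumber\\
&+\prod_{t\in S}\sqrt{1-\nu}\;e^{\nu w_t^2/2}+\prod_{t\in S}\sqrt{1+\nu}\;e^{-\nu w_t^2/2}\bigg].
\end{align}
At each time $t$ of the class, in increasing order:
\begin{enumerate}
\item Set $\kappa_t=\kappa_*e^{-\eta J}$. By a fixed measurable rule, choose $w_t\in\reals$ to minimize $\Psi(S\cup\{t\})$ up to a factor $1+1/n$.
\item If the resulting value is at most $e^{2J+2}$, add $t$ to $S$. Otherwise reject $t$: reset $w_t=\kappa_t=0$ and increase $J$ by one.
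\end{enumerate}
The first term of \eqref{eq:potential} controls the bias. The other two keep the average of $w_t^2$ close to one. Rejections lower the gain until the design can sustain it.

\medskip\noindent{\bf Step 3: the estimator.} Define $\onth_a$ by \eqref{eq:est}, with the pilot \eqref{eq:pilot} and
\begin{align}\label{eq:V}
D=\sum_{t=1}^n\kappa_t,\qquad Q=\sum_{t=1}^nw_t^2,\qquad V_n=\frac{\widehat\sigma^2\,nQ}{D^2}.
\end{align}
The event $\widehat\sigma QD=0$ has vanishing probability, and on it the output is arbitrary.

\subsection{Distributional characterization}

We begin with the bias. For $v\in\cV$ write
\[
\cE(v)=\|Xv\|^2+2m\log\big(n/\pi(v)\big).
\]
The next two results hold for any finite set $\cV=-\cV$ and any positive weights with $\pi(v)=\pi(-v)$ and $\sum_v\pi(v)\le1$.

\begin{proposition}[Bias control]\label{pro:bias}
Suppose that part 3 of Assumption \ref{ass} holds and $m\Lambda=o(\eta^2n)$. For large $n$ there is a random variable $R\ge0$ with $\E R\le3m\Lambda/\eta$ such that
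\[
|\cB(v)|\le\frac{3\,\cE(v)}{\eta}+R\qquad\text{for all }v\in\cV\text{ with }\cE(v)\le n_0/5 .
\]
\end{proposition}

The martingale in \eqref{eq:decomp} is stable in the sense of \cite{LW,DJM}, even when $X^\sT X$ has no deterministic limit under any normalization.

\begin{lemma}[Stability and total gain]\label{lem:stab}
Under the conditions of Proposition \ref{pro:bias}, $Q/n_*\to1$ in probability and $\tau n_*/D\le1+O_P(\eta)$.
\end{lemma}

Combining these statements gives our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}
\item[(a)] If $ms_0\Lambda=o(\eta^2n)$, then
\[
\onth_a-\theta_{0,a}=O_P\bigg(\frac1\tau\Big(\frac1{\sqrt n}+\frac{\sqrt m\,s_0\Lambda}{\eta\,n}\Big)\bigg).
\]
\item[(b)] If $\sqrt m\,s_0\Lambda=o(\eta\sqrt n)$, then for every $x\in\reals$,
\begin{align}\label{eq:clt}
\lim_{n\to\infty}\P\bigg\{\frac{\sqrt n\,(\onth_a-\theta_{0,a})}{\sqrt{V_n}}\le x\bigg\}=\Phi(x),
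\end{align}
and $V_n=O_P(\tau^{-2})$. If in addition $\eta\to0$, then
\begin{align}\label{eq:varbound}
V_n\le\frac{\sigma^2}{\tau^2}\,\big(1+o_P(1)\big).
\end{align}
\end{enumerate}
In particular, consider any process \eqref{eq:var} that satisfies parts 1 and 2 of Assumption \ref{ass} and has $\tau_m\ge1/B$. Under \eqref{eq:threshold}, the choice $\eta=\min\{1/8,(ms_0^2\Lambda^2/n)^{1/4}\}$ gives \eqref{eq:clt} and \eqref{eq:varbound} with $\tau=\tau_m$.
\end{theorem}

The theorem applies to every sequence of models, so its conclusions are uniform over the models that satisfy its assumptions. With a fixed $\eta$, the procedure uses neither $s_0$ nor $\tau$. We record three cases.

\begin{corollary}\label{cor}
Consider \eqref{eq:var} under part 1 of Assumption \ref{ass}. In each case below, \eqref{eq:clt} holds for suitable $m,B,\eta$.
\begin{enumerate}
\item[(a)] \emph{Unit and explosive roots.} Suppose that $\|\tA^t\|\le(ndp)^C\rho^t$ for $t\le n$ and some $\rho\ge1$, and that $\|\Sigma_\zeta\|$ and $\E\|x_1\|^2$ are at most $(ndp)^C$. Suppose that $\ell$ is fixed, $\Sigma_\zeta$ is invertible, the quantity \eqref{eq:tauell} is bounded, and
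\[
s_0\big(\log(ndp)+n\log\rho\big)=o(\sqrt n).
\]
Then $V_n\le\sigma^2\tau_\ell^{-2}(1+o_P(1))$. At the first lag this bound is $\sigma^2(\Sigma_\zeta^{-1})_{jj}(1+o_P(1))$.
\item[(b)] \emph{Stable series.} Suppose that the process is stationary, that $\mu_{\min}$, $\mu_{\max}$ and the eigenvalues of $\Sigma_\zeta$ are bounded away from zero and infinity, and that $\sqrt d\,s_0\log(ndp)=o(\sqrt n)$. Then $V_n\le\sigma^2\Omega_{aa}(1+o_P(1))$.
\item[(c)] \emph{Persistent series.} Suppose that $d=1$, $z_0=0$, the singular values of $A^{(1)}$ lie in $[1-1/m,1]$, and the eigenvalues of $\Sigma_\zeta$ are bounded away from zero and infinity. If $\sqrt m\,s_0\log(np)=o(\sqrt n)$, then $V_n=O_P(1/m)$.
\end{enumerate}
\end{corollary}

Part (b) is the setting of \cite[Theorem 3.8]{DJM}, where $d$ is of order one and $p\ge n$. It removes the factor $\|\Omega\|_1$ from \eqref{eq:DJM}, and the variance is no larger. Part (a) allows integration of any fixed order at any frequency, dense cointegrating relations, and repeated mildly explosive roots. For random walks, part (c) gives a normal limit at any rate slower than $s_0\log(np)/n$.

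\medskip\noindent{\bf Comparison with other work.}
Debiasing results for stationary high-dimensional series include \cite{ZR,KKP,ASW}. Besides sparsity of the target equation, they use sparsity of nodewise regressions or of the rest of the system. The closest nonstationary results we know are those of Hecq, Margaritella and Smeekes \cite{HMS} and of Gao, Lee, Mei and Shi \cite{GLMS}. The first combines lag augmentation with double selection for series integrated of order at most two. It assumes sparse auxiliary regressions, together with high-level consistency and restricted eigenvalue conditions. The second treats regressors that are stationary or have roots $1+c/n$, and obtains a faster rate for the latter. Theorem \ref{thm:main} needs no auxiliary sparsity, no restricted eigenvalue condition and no restriction to these types of roots. On the other hand, those procedures are cheap to compute and do not require Gaussian noise in the target equation.

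For independent samples, Law and Ritov \cite{LR} avoid the compatibility condition by exponential weighting, assuming that the target regressor also has a sparse regression on the others. Hirshberg and Wager \cite{HW} analyze balancing weights by comparison with an oracle that need not be estimable. Our argument is a sequential counterpart of that comparison.

\section{Optimality of the threshold}\label{sec:lower}

The factors $\sqrt m$ and $\log B$ enter our proof through the residue classes and the grid. Both turn out to be necessary. Take $d=1$, write $A=A^{(1)}$, and let the target be $A_{12}$. Let $\cP_n$ be the class of processes \eqref{eq:var} with deterministic $z_0$ such that
\begin{itemize}
\item the first row of $A$ has at most $s_0$ nonzero entries, each at most $B$ in absolute value;
\item $1/2\le\sigma\le1$ and $\tau_m\ge\tau$;
\item $\P\{\max_{0\le t\le n}\|z_t\|_\infty>B\}\le1/n$.
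\end{itemize}
We work in the high-dimensional regime
\begin{align}\label{eq:regime}
p\ge4n,\qquad B\ge\max(p,n^8),\qquad 3\le s_0\le n,\qquad m=o(n),\qquad 1/n\le\tau\le n .
\end{align}
Here $\Lambda$ is of order $\log B$, and every sequence in $\cP_n$ satisfies Assumption \ref{ass}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $ms_0\Lambda=o(n)$ and $(m-1)^2(s_0\Lambda)^3=o(n^2)$, then for a universal $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\theta}\ \sup_{\P\in\cP_n}
\P\bigg\{|\widetilde\theta-A_{12}|\ge\frac c\tau\Big(\frac1{\sqrt n}+\frac{\sqrt m\,s_0\Lambda}n\Big)\bigg\}\ge\frac14 .
\]
\item[(b)] If $\sqrt m\,s_0\Lambda/\sqrt n$ is bounded away from zero, then no estimator and positive variance estimate satisfy \eqref{eq:clt} and \eqref{eq:varbound} along every sequence in $\cP_n$.
\end{enumerate}
\end{theorem}

Part (b), applied along subsequences, shows that \eqref{eq:threshold} is necessary and sufficient in this regime. Part (a) matches Theorem \ref{thm:main}(a) with $\eta=1/8$. For $m=1$ its second condition is void, so the minimax rate is $\tau^{-1}(n^{-1/2}+s_0\Lambda/n)$ throughout the range $s_0\Lambda=o(n)$. Both parts follow from one construction.

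\begin{proposition}\label{pro:lower}
Assume \eqref{eq:regime}. Let $0<\delta\le s_0\log B/(24n)$ satisfy $m\delta\to0$ and $n(m-1)^2\delta^3\to0$. For large $n$ there are a model $\P_*\in\cP_n$ with $A_{12}\ge\sqrt m\,\delta/(4\tau)$ and a mixture $\overline\P$ of models in $\cP_n$ with $A_{12}=0$, whose total variation distance tends to zero.
\end{proposition}

It is known that repeated explosive roots can make least squares inconsistent \cite{PM,SR}, and that Blaschke factors produce observationally equivalent representations of a process \cite{LRe}. We use a Blaschke product with about $s_0$ zeros, at distance of order $(\log B)/n$ from the unit circle. White noise passed through its inverse has exactly the law of white noise plus about $s_0$ trends with Gaussian coefficients. The effects of the zeros on $A_{12}$ add up. Because the zeros are spaced apart, the series grows no faster than it would with one of them.

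\section{Statistical inference}\label{sec:inference}

\begin{description}
\item[Confidence intervals.] For $\alpha\in(0,1)$, the interval with endpoints $\onth_a\pm\Phi^{-1}(1-\alpha/2)\sqrt{V_n/n}$ has coverage tending to $1-\alpha$, by \eqref{eq:clt}. Under \eqref{eq:varbound} its length is at most
\[
\big(2+o_P(1)\big)\,\Phi^{-1}(1-\alpha/2)\,\frac{\sigma}{\tau_m\sqrt n}.
\]
No preliminary test for unit roots or cointegration is involved.
\item[Hypothesis testing.] The $p$-value $2\{1-\Phi(\sqrt{n/V_n}\,|\onth_a|)\}$ is asymptotically uniform when $\theta_{0,a}=0$. It tends to zero in probability when $\tau_m\sqrt n\,|\theta_{0,a}|\to\infty$.
\end{description}

\section{Implementation and extensions}\label{sec:impl}

\subsection{A polynomial-time version for stable series}

The grid $\cV$ has exponential size. When the columns of $X$ have their usual size, a much smaller set is enough.

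\begin{proposition}\label{pro:poly}
Suppose that Assumption \ref{ass} holds and $\max_k\|Xe_k\|=O_P(\sqrt n)$. Use $\cV=\{\pm\nu e_k:k\le p_0\}$ with $\pi\equiv1/(2p_0)$, and any pilot with $\|\hth-\theta_0\|_1=O_P(s_0\sqrt{\Lambda/n})$. Then Theorem \ref{thm:main}(b) remains true.
\end{proposition}

Consider the setting of Corollary \ref{cor}(b) with $d$ fixed and $p\ge n$. Each column of $X$ is centered Gaussian with covariance of bounded norm, so the column condition follows from a chi-square tail bound and a union bound. The LASSO has $\ell_1$ error $O_P(s_0\sqrt{\log(dp)/n})$ there; see \cite{BM} and \cite[Theorem 3.2]{DJM}.

It remains to carry out the minimization over $w_t$. The second term of \eqref{eq:potential} shows that a value with $|w_t|>Cn$ is never accepted. Also, $\log\Psi+\nu w_t^2/2$ is convex in $w_t$. On an interval of length $1/n$, therefore, $\log\Psi$ is within $1/n^2$ of an explicit convex function. So $O(n^2)$ univariate convex problems give the required accuracy, and the procedure takes polynomially many arithmetic operations.

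\subsection{Concluding remarks}

For inference on a sparse equation, the rest of a Gaussian autoregression matters in the worst case through two quantities, the conditional variance $\tau_m^2$ and the logarithm of the size of the series. Several questions remain. We do not know a polynomial-time method with the full scope of Theorem \ref{thm:main}. Lemma \ref{lem:tests} uses Gaussianity, and we have not treated the truncated designs of the batched model in \cite[Section 4]{DJM}. For $m>1$ the threshold is settled, but the minimax rate far above it is determined only when $m^2(s_0\Lambda)^3=o(n^2)$.

\appendix

\section{Proofs of Sections \ref{sec:online} and \ref{sec:ts}}

\subsection{Proof of Lemma \ref{lem:tests}}

Condition on $\cX_{t-m}$. Let $\xi'$ be an independent standard normal variable and put $\xi=(\kappa/\tau)\xi_t+(1-\kappa^2/\tau^2)^{1/2}\xi'$. Then $\xi$ is standard normal and independent of $\bar x\equiv\bar x_t+(\tau\xi_t-\kappa\xi)e_a$, and $x_t=\bar x+\kappa\xi e_a$. Condition also on $\bar x$, and write $\<x_t,v\>=\mu+u\xi$ with $\mu=\<\bar x,v\>$ and $u=\kappa v_a$.

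Since $\phi(\xi)e^{\xi g-g^2/2}=\phi(\xi-g)$, the expectation in \eqref{eq:test1} is
\[
\int|1-u|\,\phi\big((1-u)\xi-\mu\big)\,{\rm d}\xi .
\]
This is one if $u\ne1$ and zero otherwise. For \eqref{eq:test2}, use $\E\,e^{-(\mu+u\xi)^2/2}=(1+u^2)^{-1/2}e^{-\mu^2/(2+2u^2)}$. \qed

\subsection{Proof of Lemma \ref{lem:var}}

For $t>m$, the vector $x_t-\tA^mx_{t-m}$ has law $\normal(0,\Gamma_m)$ and is independent of $\cX_{t-m}$. For $\tau\le\tau_m$, definition \eqref{eq:gram} gives $\Gamma_m-\tau^2e_ae_a^\sT\succeq0$. The vector is therefore the sum of $\tau\xi_te_a$ and an independent Gaussian vector, which proves excitation.

(a) Given $\cX_{t-\ell}$, the random part of $x_t$ is $(z_{t-1},\dots,z_{t-\ell})$. Its density is proportional to
\[
\exp\Big(-\frac12\sum_{r=t-\ell}^{t-1}\zeta_r^\sT\Sigma_\zeta^{-1}\zeta_r\Big),\qquad \zeta_r=z_r-\sum_kA^{(k)}z_{r-k}.
\]
The conditional precision $\tau_\ell^{-2}$ is the coefficient of $-z_{t-\ell,j}^2/2$ in the exponent, which is \eqref{eq:tauell}.

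(b) The same density with $\ell=d$ gives $\Gamma_d^{-1}=U^\sT(I_d\otimes\Sigma_\zeta^{-1})U$. Up to the order of the blocks, $U$ is a finite section of the block Toeplitz operator with symbol $\cA$. Hence $\|U\|^2\le\mu_{\max}$ and $\lambda_{\min}(\Gamma_d)\ge\lambda_{\min}(\Sigma_\zeta)/\mu_{\max}$. Likewise $\Sigma=\Omega^{-1}$ is a section of the operator with symbol $\cA^{-1}\Sigma_\zeta(\cA^{-1})^*$, so $\|\Sigma\|\le\lambda_{\max}(\Sigma_\zeta)/\mu_{\min}$. Thus $\Gamma_d\succeq\chi\Sigma$.

Stationarity gives $\Sigma=\Gamma_m+\tA^m\Sigma(\tA^m)^\sT$ for every $m$. Taking $m=d$, we get $\tA^d\Sigma(\tA^d)^\sT\preceq(1-\chi)\Sigma$. Iterating, $\Gamma_{kd}\succeq(1-(1-\chi)^k)\Sigma$. The claim follows because $\min_{v_a=1}v^\sT\Sigma v=1/\Omega_{aa}$. \qed

\subsection{Proof of Theorem \ref{thm:pilot}}

Write $f_\theta=X(\theta-\theta_0)$. Let $\theta^\circ$ be obtained by rounding each entry of $\theta_0$ to the grid, toward zero. It is feasible in \eqref{eq:pilot} and $s_0$-sparse. On the event $\max_t\|x_t\|_\infty\le B$, each entry of $f_{\theta^\circ}$ is at most $s_0/n^2\le1/n$ in absolute value, so
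\begin{align}\label{eq:round}
\|f_{\theta^\circ}\|^2\le1/n .
\end{align}
For fixed $\theta$ the entries of $f_\theta$ are predictable. Since $\sigma\le1$, we have $\E\exp(\pm\<\eps,f_\theta\>/2-\|f_\theta\|^2/8)\le1$. Apply Markov's inequality at level $n/\pi(\theta)$, take a union bound, and note that $\log(en)\le\Lambda$. With probability at least $1-2/n$,
\[
2|\<\eps,f_\theta\>|\le\tfrac12\|f_\theta\|^2+4\Lambda\|\theta\|_0+4\Lambda\qquad\text{for all }\theta\in\cV .
\]
Optimality of $\hth$ means that
\[
\|f_{\hth}\|^2-2\<\eps,f_{\hth}\>+5\Lambda\|\hth\|_0\le\|f_{\theta^\circ}\|^2-2\<\eps,f_{\theta^\circ}\>+5\Lambda s_0 .
\]
Together these give $\frac12\|f_{\hth}\|^2+\Lambda\|\hth\|_0\le\frac32\|f_{\theta^\circ}\|^2+9s_0\Lambda+8\Lambda\le19s_0\Lambda$. \qed

\subsection{The number of rejections}

Let $S_r$ and $J_r$ be the final accepted set and the final counter of class $I_r$. Define
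\[
j_0=\big\lceil\eta^{-1}\log\max(1,\kappa_*/\tau)\big\rceil,\qquad G_r=\max(J_r-j_0,0),\qquad R=\sum_{r=1}^m(2J_r+4).
\]

\begin{lemma}\label{lem:reject}
Under the conditions of Proposition \ref{pro:bias}, for large $n$ we have $\P(\kappa_*\ge\tau)\ge1-1/n$, $\E G_r\le1$ and $\E R\le3m\Lambda/\eta$.
\end{lemma}

\begin{proof}
Let $Z_v=\prod_{n_0<t\le2n_0}(1+\tau^2v_a^2)^{1/2}e^{-\<x_t,v\>^2/2}$. Group the factors by the residue of $t$ modulo $m$. By \eqref{eq:test2} and successive conditioning, the product over each group has mean at most one. H\"older's inequality gives $\E Z_v^{1/m}\le1$. Hence, with probability at least $1-1/n$, we have $Z_v^{1/m}\le n/\pi(v)$ for all $v\in\cV$. This says that $\kappa=\tau$ satisfies \eqref{eq:init}. Since $\tau\le B$, the first claim follows.

Now condition on $\cX_{2n_0}$, which determines $\kappa_*$ and $j_0$. Fix a class and an integer $j\ge j_0$. For each time $t$ of the class we have $t-m\ge2n_0$, so the state of the class just before $t$ is $\cX_{t-m}$-measurable. When the counter equals $j$, the proposed gain is at most $\tau$. Let $\xi$ be the variable that Lemma \ref{lem:tests} provides for this gain. By \eqref{eq:test1} and the identity $\E\,e^{\pm\nu\xi^2/2}=(1\mp\nu)^{-1/2}$, the value of $\Psi(S\cup\{t\})$ at $w_t=\xi$ has conditional mean at most $\Psi(S)$. The value $\Psi'$ proposed by the algorithm is at most $1+1/n$ times this value. Therefore
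\begin{align}\label{eq:super}
\E\{\Psi'\mid\cX_{t-m}\}\le(1+1/n)\,\Psi(S)\qquad\text{when the counter equals }j .
\end{align}

At the stopping time when the counter first equals $j$, the potential is at most $e^{2j}$. Indeed, it starts at a value of at most one, and accepted steps at a level $j'<j$ leave it at most $e^{2j'+2}$. From this time on, divide the $k$th proposed value by $(1+1/n)^k$, and stop at the first rejection. By \eqref{eq:super} the result is a nonnegative supermartingale. A rejection requires it to exceed $e^{2j+2}(1+1/n)^{-n}\ge e^{2j+1}$. The maximal inequality for nonnegative supermartingales gives
\[
\P(J_r\ge j+1\mid\cX_{2n_0})\le e^{-1}\,\P(J_r\ge j\mid\cX_{2n_0}).
\]
So $\P(G_r\ge k)\le e^{-k}$ and $\E G_r\le1$. Finally, $j_0\le1+2\eta^{-1}\log B\le\Lambda/\eta$ and $\Lambda/\eta\ge8$. Hence $\E R\le m(2\Lambda/\eta+6)\le3m\Lambda/\eta$.
\end{proof}

The acceptance rule guarantees, for every realization of the data, that
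\begin{align}\label{eq:cap}
\log\big(3\Psi(S_r)\big)\le2J_r+4,\qquad r=1,\dots,m .
\end{align}

\subsection{Proof of Proposition \ref{pro:bias}}

Let $\cE(v)\le n_0/5$. By \eqref{eq:init}, $\log(1+\kappa_*^2v_a^2)\le\cE(v)/n_0\le1/5$. Consequently
\[
\kappa_*|v_a|\le1/2,\qquad n\kappa_*^2v_a^2\le2n\,\cE(v)/n_0\le2\,\cE(v)/\eta .
\]
In \eqref{eq:cap}, keep only the term of the potential indexed by $v$, and sum over the classes. This gives
\[
\sum_{t\in S_1\cup\dots\cup S_m}\Big[\log(1-\kappa_tv_a)+w_t\<x_t,v\>-\tfrac12\<x_t,v\>^2\Big]\le m\log\frac1{\pi(v)}+R .
\]
We have $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$. Also $\kappa_t\le\kappa_*$, and $w_t=\kappa_t=0$ outside the accepted sets. Therefore
\[
\cB(v)\le\tfrac12\|Xv\|^2+m\log\frac1{\pi(v)}+n\kappa_*^2v_a^2+R\le\frac{3\,\cE(v)}\eta+R .
\]
The same argument applies to $-v$. The bound on $\E R$ is in Lemma \ref{lem:reject}. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

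Let $N=\sum_r|S_r|=n_*-\sum_rJ_r$. Then $0\le n_*-N\le R=o_P(\eta n)$. Keeping the second or the third term of the potential in \eqref{eq:cap}, and summing over the classes, we obtain
\[
\frac N2\log(1\mp\nu)\pm\frac{\nu Q}2\le R .
\]
Since $\log(1\mp\nu)\ge\mp\nu-\nu^2$, it follows that
\[
|Q-N|\le\nu n+2R/\nu=O_P\big(\sqrt{nm\Lambda}/\eta\big)=o_P(n).
\]
This proves the first claim.

On the event $\kappa_*\ge\tau$, each $t\in S_r$ has $\kappa_t\ge\kappa_*e^{-\eta(j_0+G_r)}\ge\tau e^{-\eta(1+G_r)}$. Jensen's inequality gives
\[
D\ge\tau N\exp\big(-\eta(1+\overline G)\big),\qquad\overline G=\frac1N\sum_r|S_r|\,G_r .
\]
Because $\E\sum_r|S_r|G_r\le\sum_r|I_r|\,\E G_r\le n_*$, we have $\overline G=O_P(1)$. Together with $N/n_*=1-o_P(\eta)$, this proves the second claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The condition in (b) implies the condition in (a), so assume the latter.

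\emph{The bias.} Let $\Delta=\hth-\theta^\circ$ and $q=\lceil\sqrt m\,\rceil$. Then $q\Delta\in\cV$, since $q\le n$ and $\|\Delta\|_\infty\le2B$. By Theorem \ref{thm:pilot} and \eqref{eq:round}, with high probability $\|X\Delta\|^2\le Cs_0\Lambda$ and $\|\Delta\|_0\le20s_0$. On that event, $\cE(q\Delta)\le Cms_0\Lambda\le n_0/5$ for large $n$. Proposition \ref{pro:bias} holds simultaneously over $\cV$, so it applies to this random vector:
\[
|\cB(\Delta)|=\frac{|\cB(q\Delta)|}q=O_P\Big(\frac{\sqrt m\,s_0\Lambda}\eta\Big).
\]
By \eqref{eq:round} and $D\le nB$, the rounding error satisfies $|\cB(\theta^\circ-\theta_0)|\le\sqrt{Q/n}+1/n=O_P(1)$. Hence \eqref{eq:decomp} becomes
\begin{align}\label{eq:expansion}
D\,(\onth_a-\theta_{0,a})=\sum_tw_t\eps_t+O_P\big(\sqrt m\,s_0\Lambda/\eta\big).
\end{align}

\emph{The martingale.} Let $\widetilde w_t=w_t{\bf 1}\{\sum_{k\le t}w_k^2\le2n\}$ and $\widetilde Q=\sum_t\widetilde w_t^2\le2n$. These weights are $\fF_{t-1}$-measurable. By Lemma \ref{lem:stab}, they all agree with $w_t$ with high probability. Successive conditioning gives, for real $u$,
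\[
\E\exp\bigg(\frac{\ii u}{\sigma\sqrt{n_*}}\sum_t\widetilde w_t\eps_t+\frac{u^2\widetilde Q}{2n_*}\bigg)=1 .
\]
The ratio $\widetilde Q/n_*$ is bounded and tends to one in probability. By bounded convergence, the characteristic function of $\sum_tw_t\eps_t/(\sigma\sqrt{n_*})$ tends to $e^{-u^2/2}$. So this sum is asymptotically standard normal.

\emph{Conclusion.} Lemma \ref{lem:stab} gives $1/D=O_P(1/(\tau n))$, and (a) follows from \eqref{eq:expansion}. Next,
\[
\big|\widehat\sigma-\|\eps\|/\sqrt n\big|\le\|X(\hth-\theta_0)\|/\sqrt n=o_P(1),
\]
so $\widehat\sigma/\sigma\to1$ in probability. The statistic in \eqref{eq:clt} equals $D(\onth_a-\theta_{0,a})/(\widehat\sigma\sqrt Q)$. Under (b), the remainder in \eqref{eq:expansion} is $o_P(\sqrt n)$, and Slutsky's lemma yields \eqref{eq:clt}. Finally,
\[
V_n=\frac{\widehat\sigma^2}{\tau^2}\cdot\frac n{n_*}\cdot\frac Q{n_*}\cdot\Big(\frac{\tau n_*}D\Big)^2
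\le\frac{\sigma^2}{\tau^2}\big(1+O_P(\eta)+o_P(1)\big),
\]
which gives both variance bounds. The last assertion follows from Lemma \ref{lem:var} and the remark after Assumption \ref{ass}, since the stated $\eta$ tends to zero and satisfies the condition in (b). \qed

\subsection{Proof of Corollary \ref{cor}}

In each case we apply the last assertion of Theorem \ref{thm:main}.

(a) Unrolling the recursion gives $\E\|x_t\|^2\le(ndp)^{C'}\rho^{2n}$ for $t\le n$, and $\|\theta_0\|_\infty\le\|\tA\|$. By Markov's inequality and a union bound, $B=(ndp)^{C''}\rho^n$ is admissible for a large constant $C''$. Take $m=\ell$ and use Lemma \ref{lem:var}(a).

(b) The coordinates are centered Gaussian with bounded variance. The matrices $A^{(\ell)}$ are, up to sign, Fourier coefficients of $\cA$, so $\|\theta_0\|_\infty\le\mu_{\max}^{1/2}$. Thus $B=ndp$ is admissible. Take $m=kd$, where $k\to\infty$ slowly enough that \eqref{eq:threshold} holds, and use Lemma \ref{lem:var}(b).

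(c) Each coordinate has variance $O(n)$, so $B=np$ is admissible. Moreover,
\[
\tau_m^2\ge\lambda_{\min}(\Gamma_m)\ge\lambda_{\min}(\Sigma_\zeta)\sum_{k<m}(1-1/m)^{2k}\ge e^{-2}m\,\lambda_{\min}(\Sigma_\zeta).
\]
This completes the proof. \qed

\section{Proofs of Section \ref{sec:lower}}

\subsection{An all-pass filter}

Let $K=2r+1\le n$ be odd, let $\delta>0$ be small, and put $h=\delta/K$. Define
\[
\alpha_k=e^{-h+\ii kh}\quad(|k|\le r),\qquad b(\gamma)=\prod_{|k|\le r}\frac{\alpha_k-\gamma}{1-\bar\alpha_k\gamma}=\sum_{k\ge0}b_k\gamma^k .
\]
The coefficients $b_k$ are real, $b_0=e^{-\delta}$, and $|b|=1$ on the unit circle. Let $T$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(b_0,\dots,b_{n-1})^\sT$.

\begin{lemma}\label{lem:filter}
If $\delta$ is below a universal constant, the following hold.
\begin{enumerate}
\item[(a)] $(T^\sT T)^{-1}=I+FF^\sT$ for some $F\in\reals^{n\times K}$.
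\item[(b)] Every row of $T^{-1}$ and of $F$ has norm at most $Ce^{2hn}$.
\item[(c)] $(1-\gamma)b(\gamma)/b_0=1-(1+\vartheta)\gamma-\sum_{k\ge2}g_k\gamma^k$, where $\delta\le\vartheta\le3\delta$ and $\sum_kg_k^2\le C\delta^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identify $u\in\reals^n$ with a polynomial of degree less than $n$. Then $Tu$ lists the first $n$ Taylor coefficients of $bu$. Since $|b|=1$ on the circle, Parseval's identity shows that $\|u\|^2-\|Tu\|^2$ is the sum of squares of the remaining coefficients. This is nonnegative. It vanishes when $u$ is divisible by $\prod_k(1-\bar\alpha_k\gamma)$, because $bu$ is then a polynomial of degree less than $n$. Such $u$ form a subspace of codimension $K$. Hence the eigenvalues of $T^\sT T$ lie in $(0,1]$, and at most $K$ of them differ from one.

(b) Let $|\gamma|=e^{-2h}$, and let $\alpha_{k_0}$ be a zero nearest to $\gamma$. For every $k$,
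\[
|\alpha_k-\gamma|\ge e^{-h}-e^{-2h}\ge h/2,\qquad
|\alpha_k-\gamma|\ge\tfrac12|\alpha_k-\alpha_{k_0}|\ge|k-k_0|\,h/4 .
\]
Therefore
\[
|b(\gamma)|^{-2}=\prod_k\bigg(1+\frac{(1-|\alpha_k|^2)(1-|\gamma|^2)}{|\alpha_k-\gamma|^2}\bigg)
\le\exp\bigg(\sum_k\frac{8h^2}{|\alpha_k-\gamma|^2}\bigg)\le C .
\]
The function $1/b$ is analytic in $|\gamma|<e^{-h}$. By Parseval's identity on the circle of radius $e^{-2h}$, its first $n$ coefficients have squared norm at most $Ce^{4hn}$. These are the entries of the triangular Toeplitz matrix $T^{-1}$. The bound for $F$ follows from the diagonal of $T^{-1}(T^{-1})^\sT=I+FF^\sT$.

(c) Put $\vartheta_k=\alpha_k^{-1}-\bar\alpha_k=2e^{-\ii kh}\sinh h$. Then
\begin{align}\label{eq:product}
\frac{b(\gamma)}{b_0}=\prod_k\Big(1-\frac{\vartheta_k\gamma}{1-\bar\alpha_k\gamma}\Big).
\end{align}
So the expansion holds with $\vartheta=\sum_k\vartheta_k=2\sinh h\sum_k\cos(kh)$, and $\delta\le\vartheta\le\sum_k|\vartheta_k|\le3\delta$. The remaining terms sum to
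\[
g(\gamma)\equiv\sum_{k\ge2}g_k\gamma^k=(1-\gamma)\big(1-b(\gamma)/b_0\big)-\vartheta\gamma .
\]
Let $|\gamma|=1$. If $|1-\gamma|\le2\delta$, this formula gives $|g(\gamma)|\le C\delta$. Suppose instead that $|1-\gamma|>2\delta$. Each denominator in \eqref{eq:product} differs from $1-\gamma$ by at most $|1-\bar\alpha_k|\le(r+1)h\le\delta$. The fractions in \eqref{eq:product} therefore have total modulus at most $6\delta/|1-\gamma|\le3$. Expanding the product,
\[
1-\frac{b(\gamma)}{b_0}=\frac{\vartheta\gamma}{1-\gamma}+O\Big(\frac{\delta^2}{|1-\gamma|^2}\Big),
\]
so $|g(\gamma)|\le C\delta^2/|1-\gamma|$. Integrating $|g|^2$ over the circle gives $\sum_kg_k^2\le C\delta^3$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:lower}}

Let $K$ be the largest odd integer not exceeding $s_0-1$, and apply Lemma \ref{lem:filter}. Since $K\ge s_0/3$, we have $e^{2hn}\le B^{1/4}$. Put $\lambda=\tau\sqrt{3/m}$.

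\medskip\noindent\emph{The models.} Let $\xi_t,\xi'_t,\xi''_t$, $t\ge1$, be independent standard normal variables. We use two scalar series $u_t,u'_t$ that vanish for $t\le0$, and set
\[
z_{t,1}=(u_t+u'_t)/2,\qquad z_{t,2}=\lambda(u_t-u'_t)/2 .
\]
The other coordinates follow the same equations in all the models:
\begin{itemize}
\item A delay line $L_t\in\reals^n$, with $L_0=0$, $L_{t,1}=u_{t-1}+(m-1)\xi''_t$, and $L_{t,k}=L_{t-1,k-1}$ for $k\ge2$.
\item Its output $q_t=\sum_{k=1}^ng_{k+1}L_{t,k}$. This is a linear function of $z_{t-1}$ plus a multiple of $\xi''_t$.
\item A clock in $\reals^n$, which starts at $e_1$ and is shifted by one place at each step.
\item A trend $f_t\in\reals^K$ such that $f_{t-1}$ is row $t$ of $F$ for $1\le t\le n$. The vector $f_0$ is part of the initial condition, and $f_t$ is a fixed linear function of the clock at time $t-1$.
\end{itemize}
This uses $2n+K+3\le p$ coordinates, and the rest are zero. In every model $u'_t=u'_{t-1}+\xi'_t$. The models differ in the equation for $u_t$:
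\begin{align*}
\P_*:&\qquad u_t=(1+\vartheta)u_{t-1}+q_{t-1}+\xi_t/b_0,\\
\P_\beta:&\qquad u_t=u_{t-1}+\<\beta,f_{t-1}\>+\xi_t,\qquad\beta\in\reals^K .
\end{align*}
Since $u_t=z_{t,1}+z_{t,2}/\lambda$ and $u'_t=z_{t,1}-z_{t,2}/\lambda$, each is a $\VAR(1)$ process. Under $\P_*$ the first row of $A$ has three nonzero entries, and
\[
A_{12}=\frac{\vartheta}{2\lambda}\ge\frac{\sqrt m\,\delta}{4\tau}.
\]
Under $\P_\beta$ it has at most $K+1\le s_0$ nonzero entries, and $A_{12}=0$. Let $\overline\P$ be the mixture of $\P_\beta$ over $\beta\sim\normal(0,I_K)$ conditioned on $\|\beta\|\le n$.

\medskip\noindent\emph{Total variation.} The trajectory is the same function of $(u,\xi',\xi'')$ in every model, so it suffices to compare the laws of $u$ given $(\xi',\xi'')$. Write $\nabla u=(u_t-u_{t-1})_{1\le t\le n}$. Under $\P_*$, Lemma \ref{lem:filter}(c) gives
\begin{align}\label{eq:shift}
T\nabla u=\xi+\mu,\qquad\mu_t=b_0(m-1)\sum_{k=2}^tg_k\xi''_{t-k+1},\qquad\E\|\mu\|^2\le Cn(m-1)^2\delta^3\to0 .
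\end{align}
Under the mixture over unconditioned $\beta\sim\normal(0,I_K)$, the vector $\nabla u=\xi+F\beta$ is independent of $(\xi',\xi'')$. By Lemma \ref{lem:filter}(a), $T\nabla u$ is then exactly $\normal(0,I)$. The total variation distance between $\normal(\mu,I)$ and $\normal(0,I)$ is at most $\|\mu\|$. Conditioning on $\|\beta\|\le n$ changes the mixture by at most $K/n^2$. The distance between $\P_*$ and $\overline\P$ is thus at most $\E\|\mu\|+1/n\to0$.

It remains to check that $\P_*$, and $\P_\beta$ for $\|\beta\|\le n$, belong to $\cP_n$. For large $n$ the entries of the first row are at most $n$ in absolute value. The variance $\sigma^2$ is $(1+e^{2\delta})/4$ or $1/2$. Both are in the allowed range.

\medskip\noindent\emph{Excitation.} Let $H$ be the linear map from the inputs $(\xi_t,\xi'_t,\xi''_t)_{t\le m}$ to the state at time $m$, when the whole state starts from zero. Then $\Gamma_m=HH^\sT$. We choose inputs that produce $u_t=t/m$, $u'_t=-t/m$ and $L_t=0$ for $t\le m$. Take $\xi'_t=-1/m$. Take $\xi''_t=-u_{t-1}/(m-1)$, or $\xi''_1=0$ if $m=1$. Take $\xi_t=1/m$ under $\P_\beta$ and $\xi_t=b_0(1/m-\vartheta u_{t-1})$ under $\P_*$.

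Since $m\vartheta\to0$, all $3m$ inputs are at most $1/m$ in absolute value, so the input vector has norm at most $\sqrt{3/m}$. Its image under $H$ is $\lambda e_2$. For every $v$ with $v_2=1$, the Cauchy--Schwarz inequality gives $\lambda\le\sqrt{3/m}\,\|H^\sT v\|$. Hence $\tau_m\ge\lambda\sqrt{m/3}=\tau$.

\medskip\noindent\emph{Size.} By Lemma \ref{lem:filter}(b) and \eqref{eq:shift}, each entry of $\nabla u$ has $L^2$ norm at most $CnB^{1/4}$ in all these models. So $u_t$ and $L_{t,k}$ have $L^2$ norm at most $Cn^2B^{1/4}$. We also have $\lambda\le2n$ and $\sum_{k\le n+1}|g_k|\le C\sqrt n$. Every coordinate of every $z_t$ is therefore Gaussian, possibly degenerate, with $L^2$ norm at most $Cn^3B^{1/4}\le CB^{5/8}$. There are $(n+1)p\le B^2$ such coordinates, so for large $n$,
\[
\P\big\{\max_t\|z_t\|_\infty>B\big\}\le2B^2e^{-cB^{3/4}}\le1/n .
\]
This completes the proof. \qed

\medskip
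The singularity of $\Sigma_\zeta$ in this construction is only a convenience. Add independent $\normal(0,\epsilon^2)$ innovations to coordinates $3,\dots,p$, and condition on them as well. This can only increase $\tau_m$. For fixed $n$, the moments above and the parameters of the nondegenerate conditional Gaussian laws of $u$ are continuous at $\epsilon=0$. So the proposition also holds with positive definite $\Sigma_\zeta$, on taking $\epsilon=\epsilon_n$ small enough.

\subsection{Proof of Theorem \ref{thm:lower}}

(a) We use Le Cam's two-point bound. If two mixtures have values of $A_{12}$ that differ by at least $2r$, then under some component any estimator errs by at least $r$ with probability at least $(1-{\rm TV})/2$. Proposition \ref{pro:lower} with $\delta=s_0\log B/(24n)$ gives this with $r=c\sqrt m\,s_0\Lambda/(\tau n)$ and ${\rm TV}\to0$.

For the other term, let $z_0=0$, let $z_{t,2}$ be independent $\normal(0,\tau^2)$ variables, let $z_{t,1}=A_{12}z_{t-1,2}+\xi_t$, and set the remaining coordinates to zero. Both $A_{12}=0$ and $A_{12}=1/(\tau\sqrt n)$ give models in $\cP_n$, since $\tau_m\ge\tau_1=\tau$. Their Kullback--Leibler divergence is at most $1/2$, so ${\rm TV}\le1/2$ by Pinsker's inequality. For each $n$, use whichever of the two constructions has the larger separation.

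(b) Take $\delta=c/\sqrt{nm}$, with $c$ small enough that $\delta\le s_0\log B/(24n)$. Both $m\delta$ and $nm^2\delta^3$ are $O(\sqrt{m/n})=o(1)$, so Proposition \ref{pro:lower} applies. Under $\P_*$ we have $A_{12}\ge c/(4\tau\sqrt n)$.

Suppose that $(\widetilde\theta,\widetilde V)$ satisfies \eqref{eq:clt} and \eqref{eq:varbound} along every sequence in $\cP_n$. Then $\P_\beta(\widetilde\theta\le0)\to1/2$ uniformly over $\|\beta\|\le n$. Hence $\overline\P(\widetilde\theta\le0)\to1/2$, and so $\P_*(\widetilde\theta\le0)\to1/2$. But $\widetilde V\le2/\tau^2$ with high probability under $\P_*$, which gives
\[
\P_*(\widetilde\theta\le0)\le\P_*\Big\{\sqrt{n/\widetilde V}\,(\widetilde\theta-A_{12})\le-c/6\Big\}+o(1)\longrightarrow\Phi(-c/6)<\tfrac12 .
\]
This is a contradiction. \qed

\section{Proof of Proposition \ref{pro:poly}}

Since $\nu^2n=m\Lambda$, we have $\max_{v\in\cV}\cE(v)=O_P(m\Lambda)=o_P(n_0)$. Proposition \ref{pro:bias} gives
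\[
\max_k|\cB(e_k)|=O_P\Big(\frac{m\Lambda}{\eta\nu}\Big)=O_P\Big(\frac{\sqrt{nm\Lambda}}\eta\Big).
\]
Multiplying by $\|\hth-\theta_0\|_1$ shows that \eqref{eq:expansion} holds. In addition,
\[
\|X(\hth-\theta_0)\|\le\max_k\|Xe_k\|\cdot\|\hth-\theta_0\|_1=o_P(\sqrt n),
\]
so $\widehat\sigma$ is consistent. The rest of the proof of Theorem \ref{thm:main}(b) is unchanged. \qed

\end{document}
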